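# The Convexity Assumption for Rectilinear Regions on Smooth Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimized-confidence and optimized-support rectilinear regions are hard to compute. The standard algorithm searches only the upper convex hull of the points (support, hit), and assumes that some region on the hull is close to the optimum. We determine how accurate this *convexity assumption* is for random data. In our model, $M$ tuples are spread evenly over an $N\times N$ grid with $M^{1/3}\le N\le M^{1/2}$. They succeed independently, with a smooth probability whose level sets are nondegenerate rectilinear ovals.

We prove that, with high probability, the gaps between consecutive points on the corresponding part of the hull have length at most $M^{4/7+o(1)}$. When $N\le M^{1/2-\kappa}$ for a fixed $\kappa>0$, the exponent $4/7$ is exact. In that case there is a threshold at which every ample region on the hull loses $M^{-3/7-o(1)}$ in confidence, which is more than the sampling error. A simple trimming step reduces the loss to $M^{-5/7+o(1)}$ without increasing the order of the running time.

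## 1 Introduction

A two-dimensional association rule says that a tuple is likely to meet an objective condition if two of its numeric attributes fall in a region $P$. A useful rule covers many tuples and has high confidence, so one of these quantities is maximized subject to a threshold on the other.

### Optimized Regions

Yoda et al. (1997) proposed choosing $P$ among the *rectilinear* regions of an $N\times N$ grid. For $M$ tuples, they showed that the optimized-confidence and optimized-support regions can be found in $O(N^3M)$ time. They also showed that no algorithm is polynomial in $N$ and $\log M$ unless P = NP.

Their practical algorithm maps each region to its *stamp point*, which records its number of tuples and its number of success tuples. The point at which a line of given slope touches the upper convex hull of the stamp points can be found in $O(N^3)$ time. A search with $O(\log M)$ such lines is called *hand probing* (Asano et al. 1996; Fukuda et al. 1996).

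### The Convexity Assumption

The optimum need not lie on the hull. Yoda et al. therefore assume that the stamp points on the hull are dense enough for one of them to be near it. They give no bound on the error, and I know of no later analysis of the assumption for rectilinear regions.

The confidence of a fixed large region has a sampling error of order $M^{-1/2}$. We would like to know whether the error of hand probing is smaller or larger than that. Uniform convergence does not decide this. It places each region on the hull within $M^{3/4+o(1)}$ tuples of an ideal region, which bounds the error only by $M^{-1/4+o(1)}$.

### Main Results

We assume that all pixels have equal support, that $M^{1/3}\le N\le M^{1/2}$, and that tuples succeed independently. The success probability is a smooth function whose level sets, over some range of levels, are rectilinear ovals (Definition 2.4). For slopes and thresholds in this range, the following hold with high probability.

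1. Consecutive stamp points on the hull differ in support by at most $M^{4/7+o(1)}$. Hand probing therefore comes within $M^{-3/7+o(1)}$ of the optimal confidence.
2. If $N\le M^{1/2-\kappa}$, both exponents are exact. For some threshold, which depends on the data, the convexity assumption costs more than the sampling error.
3. Deleting pixels from the top of a region found by hand probing reduces the error to $M^{-5/7+o(1)}$, for all these thresholds at once.

The exponent $4/7$ comes from the four places where the ideal boundary is parallel to an axis. Near the top, a cap of width $\sigma$ holds about $M\sigma^3$ tuples. Its expected gain is about $M\sigma^5$ and its noise is about $\sqrt{M\sigma^3}$. These balance when it holds $M^{4/7}$ tuples. The main difficulty in the upper bound is to show that the long slanted parts of the boundary never move all at once.

### Related Work

González-Aguilar et al. (2021) maximize the weight of a rectilinear convex hull of points, and a recent preprint (arXiv:2612.33500) gives near-quadratic algorithms for that problem. This corresponds to a single probe. Han (2021) bounds the distance between an empirically optimal set and the ideal set. We need the much smaller distance between two empirically optimal sets. Beier and Vöcking (2004) analyze a threshold constraint on random data for the knapsack problem, where the items are not tied together by geometry.

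Several of our tools come from elsewhere. Lemma 3.1 is a weak form of a bound of Leighton and Shor (1989). Lemma 4.1 is the lattice monotonicity of Topkis (1978); Otto, Palmieri, and Wagner (2025) use a similar comparison for curves in a random potential. Lemma 4.2 adapts the argument of Aizenman and Wehr (1990), which weighs the effect of boundary conditions against a change of the random field. Section 6 develops a discrete, local version of an idea of Meyer and Woodroofe (2000), who count the pieces of a monotone fit through its covariance with the noise.

## 2 Stamp Points of Random Data

### Pixel Regions

**Definition 2.1** We divide the unit square into $N\times N$ pixels, and write $|S|$ for the area of a set $S$ of pixels. A *region* is a set of pixels that is connected or empty, and whose intersection with every row and every column is undivided. ∎

Equivalently, a region consists of overlapping vertical ranges in consecutive columns. Their upper ends form a unimodal sequence, which first rises and then falls, and their lower ends first fall and then rise.

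**Definition 2.2** Let $supp(S)$ be the number of tuples in $S$, and let $hit(S)$ be the number of success tuples. The *confidence* of $S$ is $hit(S)/supp(S)$. For a *slope* $\tau$, let $gain(S)=hit(S)-\tau\,supp(S)$. A region is *$\tau$-optimal* if it maximizes the gain.

The *hull* is the upper convex hull of the stamp points $(supp(P),hit(P))$ of all regions. A *gap* is a segment of the hull that joins two stamp points and contains no other. Its *length* is the difference between the two supports. ∎

A region is *ample* (*confident*) if its support (confidence) reaches a given threshold. An *optimized-confidence* region has the largest confidence among ample regions. An *optimized-support* region has the largest support among confident regions.

### The Model

**Definition 2.3** Let $M^{1/3}\le N\le M^{1/2}$, and let every pixel hold $m=M/N^2$ tuples. Fix a $C^2$ function $p:[0,1]^2\to(0,1)$. Each tuple in the pixel with center $u$ is a success with probability $p(u)$, independently of all other tuples. ∎

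**Definition 2.4** A closed interval $I$ of positive length is *regular* if the following hold for each $\tau\in I$.

- The set $\{p=\tau\}$ is a simple closed curve in the open square, and its inside is $\{p>\tau\}$.
- The gradient of $p$ does not vanish on this curve.
- The tangent of the curve is parallel to an axis at exactly four points, and the curvature is nonzero there. ∎

A Gaussian bump with circular or tilted elliptical level curves is an example.

We fix a regular interval $I$, and a closed interval $I'$ of positive length in its interior. A support threshold is *admissible* if it is $M$ times the area of $\{p\ge\tau\}$ for some $\tau\in I'$. A confidence threshold is *admissible* if it is the mean of $p$ over such a set. An event has *overwhelming probability* if its failure probability decreases faster than every power of $M$.

The following theorems concern this model, and hold for every fixed $\delta>0$.

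**Theorem 2.1** *With overwhelming probability, any two regions that are optimal for slopes in $I$ at most $M^{-1/2}$ apart differ in at most $M^{4/7+\delta}$ tuples. In particular, every gap with slope in $I$ has length at most $M^{4/7+\delta}$.*

**Theorem 2.2** *With overwhelming probability, the following hold for all admissible thresholds.*

*(a) The stamp point of an optimized-confidence (-support) region is within distance $M^{4/7+\delta}$ of the stamp point returned by hand probing.*

*(b) Given the pixel counts, we can find in $O(N^3\log M)$ time an ample region whose confidence is within $M^{-5/7+\delta}$ of the optimum. In the same time we can find a confident region whose support is within $M^{2/7+\delta}+m$ of the optimum.*

**Theorem 2.3** *Suppose also that $N\le M^{1/2-\kappa}$ for a fixed $\kappa>0$. With probability tending to one, both of the following hold.*

*(a) Some gap with slope in $I$ has length at least $M^{4/7-\delta}$.*

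*(b) For some admissible support threshold, every ample region on the hull has confidence at least $M^{-3/7-\delta}$ below the optimum.*

### Notation

We prove the theorems with a constant multiple of $\delta$ in place of $\delta$. This suffices, because $\delta$ can be taken arbitrarily small. Constants may depend on $p$, $I$, $I'$, $\kappa$, and $\delta$. By compactness they do not depend on $\tau\in I$. We write $a\asymp b$ if $a/b$ lies between two positive constants, and we always take $M$ to be large. Put
$$\Lambda=\log^4M,\qquad \sigma_0=M^{-1/7+\delta},\qquad h(\sigma)=M^{-1/4+\delta}\sigma^{1/4}.$$
For $\sigma_0\le\sigma\le1$ we have
$$1/N=o(h(\sigma)),\qquad h(\sigma)=o(\sigma^2),\qquad Mh(\sigma)^2=M^{2\delta}\sqrt{M\sigma}.\tag{1}$$

## 3 The Shape of an Optimal Region

### Noise

Let $noise(S)$ be $hit(S)$ minus the sum of the success probabilities of the tuples in $S$. A *stack* is a region in which each row is contained in the preceding one, reading either upward or downward.

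**Lemma 3.1** *With overwhelming probability, $|noise(P)|\le\Lambda\sqrt M$ for every region $P$, and $|noise(S)|\le\Lambda\sqrt{M|S|}$ for every stack $S$. The same holds for sums of any independent, centered, uniformly bounded variables attached to the tuples.*

**Proof:** By Hoeffding's inequality, we may assume that every rectangle $R$ has $|noise(R)|\le\sqrt{M|R|}\log M$.

Let $P$ be a region inside a rectangle $R$. Halve $R$ in both directions. Repeat this in every cell that meets both $P$ and its complement, unless the cell is a single row or column. The boundary of $P$ consists of four monotone curves, so it meets $O(2^j)$ cells of depth $j$. We thus partition $P$ into rectangles, of which $O(2^j)$ have depth $j$ and area $O(4^{-j}|R|)$. Hence $|noise(P)|=O(\sqrt{M|R|}\log^2M)$.

In a stack $S$, the rows numbered $2^j$ to $2^{j+1}-1$ lie in a rectangle of area at most $|S|$. We sum the preceding bound over $j$. ∎

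For the rest of this section we assume these bounds. The remaining arguments are deterministic, so they apply to all $\tau\in I$ at once.

### A Rough Estimate

Fix $\tau\in I$. Let $t^*(x)$ be the upper boundary of $\{p\ge\tau\}$, and let $(x^*,y^*)$ be its highest point. Let $X$ be the projection of this set on the horizontal axis, shortened at each end by a small constant $\varepsilon$. Definition 2.4 gives the following facts.

- On $X$, the slope of $t^*$ has absolute value $\asymp|x-x^*|$.
- Within a fixed distance of the graph of $t^*$ over $X$, we have $-\partial p/\partial y\asymp1$.
- Over $X$, the lower boundary is at least a constant distance below $t^*$.
- On the whole square, $|p-\tau|$ is comparable to the distance from the curve $\{p=\tau\}$.

Our estimates also hold with $\varepsilon/2$ in place of $\varepsilon$, so we may use columns just outside $X$.

Let $P$ be $\tau$-optimal, and let $t(x)$ be the height of its upper end in the column with center $x$. The pixels whose centers satisfy $p\ge\tau$ form a region $P^*$. Since $gain(P)\ge gain(P^*)$,
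$$m\sum_{u\in P\triangle P^*}|p(u)-\tau|\le2\Lambda\sqrt M.\tag{2}$$

Let $\omega$ be small, with $\omega N\to\infty$. Suppose that in some column of $X$ the region $P$ is empty, or one of its ends is misplaced by more than $\omega$. This column contributes $\Omega(M\omega^2/N)$ to (2). The total width of such columns is therefore
$$O(\Lambda M^{-1/2}\omega^{-2}).\tag{3}$$

Take $\omega=M^{-1/8}$. Every column of $X$ has well-placed columns within distance $o(\omega)$ on both sides. By unimodality, $t\ge t^*-2\omega$ throughout $X$. Likewise, the lower end of $P$ is at most $2\omega$ above the ideal lower boundary. Consequently, we may move $t$ to values near $t^*$ on part of $X$, and the result is a region as long as the upper ends remain unimodal.

### The Cap

Let $y_\sigma$ be the horizontal grid line nearest to $y^*-\sigma^2$. Let $W(\sigma)=\{x:t^*(x)\ge y^*-\sigma^2\}$. This interval extends a distance $\asymp\sigma$ on each side of $x^*$.

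**Lemma 3.2** *There is a constant $\sigma_1>0$ such that the following hold for $\sigma_0\le\sigma\le\sigma_1$.*

*(a) $t\ge y_\sigma$ on $W(\sigma/2)$.*

*(b) The part $S$ of $P$ above $y_\sigma$ is a stack, and $|S|\asymp\sigma^3$. Its pixels with $p\le\tau-\sigma^2$ have total area $o(\sigma^3)$.*

*(c) For each fixed $c>0$, the columns of $W(\sigma/2)$ with $|t-t^*|>c\,h(\sigma)$ have total width $o(\sigma)$.*

**Proof:** The rough estimate gives (a) for $\sigma_1/2\le\sigma\le\sigma_1$. We show that (a) for $\sigma$ implies (b) and (c) for $\sigma$, and (a) for $\sigma/2$.

The columns with $t\ge y_\sigma$ form an interval. It contains $x^*$ by (a), and so lies in $W(2\sigma_1)$ by (3). For small $\sigma_1$ these columns of $P$ extend below $y_\sigma$, so $S$ is a stack.

Let $S'$ be the part of $P^*$ above $y_\sigma$ in the same columns. Replacing $S$ by $S'$ gives a region, so $gain(S)\ge gain(S')$. Hence
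$$R:=m\sum_{u\in S\triangle S'}|p(u)-\tau|\le\Lambda\sqrt{M|S|}+\Lambda\sqrt{M|S'|}.$$
The pixels above $y_\sigma$ with $p>\tau-\sigma^2$ have area $O(\sigma^3)$, and they include $S'$. The other pixels of $S$ have area at most $R/(M\sigma^2)$. Thus $R\le O(\Lambda\sqrt{M\sigma^3})+\Lambda\sqrt R/\sigma$. Since $\sigma\ge\sigma_0$, this gives
$$R=O(\Lambda\sqrt{M\sigma^3}),\qquad R/(M\sigma^2)=o(\sigma^3).$$

Each column counted in (c) contributes $\Omega(Mh(\sigma)^2/N)$ to $R$. By (1), these columns have total width $O(\Lambda M^{-2\delta}\sigma)$. This proves (c), which in turn gives $|S|=\Omega(\sigma^3)$ and completes (b).

By (c), on each side of $x^*$ there is a column of $W(\sigma/3)\setminus W(\sigma/4)$ with $t\ge t^*-h(\sigma)>y_{\sigma/2}$. Unimodality now gives (a) for $\sigma/2$. ∎

### The Slanted Parts

**Definition 3.1** A *zone* is an interval of $X$ whose distance from $x^*$ is some $\sigma\ge\sigma_0$, and whose length is at most a small constant times $\sigma$. By reflection we consider only zones to the left of $x^*$, where $t^*$ has slope $\asymp\sigma$. We write $h=h(\sigma)$.

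A *run* is a set $J$ of consecutive columns in a zone, and $|J|$ is its width. A *path* on $J$ is a nondecreasing function from $J$ to the heights of the grid lines. Its gain is the gain of the pixels below it. ∎

The next lemma allows the data to be shifted, which we shall need in Section 4.

**Lemma 3.3** *Let the data be generated from $p(x,y-v)$ with $v=O(h)$, and let them satisfy Lemma 3.1. Let $\alpha\le\beta$ be grid heights within $O(h)$ of $t^*$ at the columns just before and just after $J$, respectively. If a path $t$ maximizes the gain for a slope $\tau+O(h)$ among the paths with values in $[\alpha,\beta]$, then $|t-t^*|=O(h)$ on $J$.*

**Proof:** Extend $t$ to the two neighboring columns by the values $\alpha$ and $\beta$. Let $g_k$ be $t^*+kCh$, rounded to the grid. Choose the constant $C$ so large that $t\le g_1$ in the neighboring columns, and that each tuple above $g_1$ has expected gain at most $-h$.

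Fix a column. Let $J_k$ be the maximal run containing it on which $t>g_k$, and suppose that $J_{k+1}$ is not empty. Lowering $t$ to $g_k$ on $J_k$ gives an allowed path, so the removed pixels have nonnegative gain.

Since $t\le g_k$ in the column after $J_k$, the removed pixels lie in a rectangle of width $|J_k|$ and height $O(\sigma|J_k|+1/N)$. The height is at least $h$, so the term $1/N$ can be dropped. The removed set is the difference of two stacks in this rectangle. Hence
$$0\le O(\Lambda\sqrt{M\sigma}\,|J_k|)-\Omega(Mh^2|J_{k+1}|).$$
By (1), $|J_{k+1}|\le M^{-\delta}|J_k|$. A nonempty run has width at least $M^{-1/2}$, so $J_k$ is empty for some $k=O(1/\delta)$.

The bound from below follows in the same way, by raising $t$ to $t^*-kCh$. ∎

**Lemma 3.4** *Let $P$ be $\tau$-optimal, and let $J$ be a run at distance at least $2\sigma_0$ from $x^*$. The upper boundary of $P$ on $J$ maximizes the gain among the paths whose values lie between its heights in the two neighboring columns. It is within $O(h)$ of $t^*$.*

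**Proof:** Let $\sigma$ be the distance of $J$ from $x^*$. By Lemma 3.2(c), or by (3) when $\sigma$ is bounded below, there are columns $a$ and $b$ on either side of $J$, within distance $o(\sigma)$ of it, where $|t-t^*|\le h$. There is another such column $b'$ about halfway from $b$ to $x^*$.

Since $h=o(\sigma^2)$, we have $t(b')>t(b)$. So the maximum of $t$ lies to the right of $b$. Replacing $t$ between $a$ and $b$ by any path with the same end values therefore gives a region. This proves the first claim, and Lemma 3.3 gives the second. ∎

The same results hold for the lower, left, and right boundaries. Let $Y$ be the vertical counterpart of $X$. For small $\varepsilon$, every pixel of $P$ has its column in $X$ or its row in $Y$. For example, to the left of $X$ the height $t$ is at most its value at the left end of $X$, and this is below the upper end of $Y$. To compare two optimal regions, it therefore suffices to compare their four boundaries over $X$ and $Y$.

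## 4 An Upper Bound on the Gaps

Fix $\tau\in I$. Call a region *relevant* if it is optimal for a slope in $I$ within $M^{-1/2}$ of $\tau$. Such a change of slope moves $t^*$ and $x^*$ by $O(M^{-1/2})$. The estimates of Section 3 therefore apply to all relevant regions with the same $t^*$.

### Extreme Paths

**Lemma 4.1** *Among the paths of maximum gain with values in $[\alpha,\beta]$, there are a highest one and a lowest one. Neither moves down when $\alpha$ or $\beta$ increases, when the slope decreases, or when failures are changed to successes.*

**Proof:** Let $t$ be optimal before the change and $t'$ after it. Then $\min(t,t')$ is allowed before the change, and $\max(t,t')$ is allowed after it. So the pixels below $t$ and above $t'$ have nonnegative gain before the change and nonpositive gain after it. The change cannot decrease their gain, so both gains are zero. Hence $\min(t,t')$ and $\max(t,t')$ are optimal in their respective problems. The case of no change gives the first assertion. ∎

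Fix a zone at distance $\sigma\ge3\sigma_0$ from $x^*$. Choose a multiple $H\asymp h$ of $1/N$ that is at least twice the bound in Lemma 3.4.

**Definition 4.1** For a run $J$, let $\alpha$ and $\beta$ be the rounded values of $t^*$ in its two neighboring columns. Let $\mathcal P(r)$ be the set of paths with values in $[\alpha+r,\beta+r]$.

Let $t^+$ be the highest optimal path in $\mathcal P(H)$ for the slope $\tau-M^{-1/2}$. Let $t^-$ be the lowest optimal path in $\mathcal P(-H)$ for the slope $\tau+M^{-1/2}$. The *spread* $D_J$ is the number of tuples between $t^-$ and $t^+$. ∎

By Lemmas 3.4 and 4.1, the upper boundary of every relevant region lies between $t^-$ and $t^+$. The spread depends only on the data in the columns of $J$, so disjoint runs have independent spreads.

The key fact is that the spread has a bound that does not grow with the length of the run. Put
$$\lambda=M^{10\delta}\left(\sqrt{M/\sigma}+M^{7/8}/N\right).$$
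Since $\sigma\ge M^{-1/7}$ and $M^{7/8}/N\le M^{13/24}$, we have $\lambda\le2M^{4/7+10\delta}$.

**Lemma 4.2** *For every run $J$ in the zone, $\Pr(D_J\ge\lambda)\le M^{-3\delta}$.*

**Proof:** We slide the distribution upward while keeping the boundary conditions fixed.

Attach independent uniform variables $U\in[0,1]$ to the tuples. In *data set $v$*, for $0\le v\le H$, a tuple at $(x,y)$ succeeds if $U\le p_v(x,y):=p(x,y-v)$. We work in the rectangle $J\times[\alpha-2H,\beta+2H]$, where $\partial p_v/\partial v\asymp1$. We identify a path with the stack below it in this rectangle.

For data set $v$, define $S_v^+$ and $S_v^-$ like $t^+$ and $t^-$, but in $\mathcal P(2H)$ and $\mathcal P(-2H)$. Let $F_v^\pm$ be the gain of $S_v^\pm$ minus the gain of the rounded path $t^*$, both at the slope $\tau\mp M^{-1/2}$. By Lemma 4.1, $S_v^-\subseteq S_v^+$, and both sets grow with $v$. Put $A=M^{2\delta}\sqrt{M/\sigma}$.

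*Step 1: the two optimal values are close.* By Lemma 3.3, with overwhelming probability both paths are within $O(H)$ of $t^*$.

Cutting $S_v^+$ at height $\beta-2H$ gives a path in $\mathcal P(-2H)$. Since $t^*$ has slope $\asymp\sigma$, the removed stack has area $O(H^2/\sigma)$, and $|p_v-\tau|=O(H)$ on it. Its gain is therefore
$$O(MH^3/\sigma+\Lambda H\sqrt{M/\sigma})=O(HA).$$
Changing the slope by $2M^{-1/2}$ changes the gain of the new path relative to $t^*$ by $O(H\sqrt M)$. Thus $F_v^+\le F_v^-+O(HA)$.

Raising $S_v^-$ to height at least $\alpha+2H$ gives the reverse inequality. Since $|F_v^\pm|=O(M)$ always, we obtain
$$E|F_v^+-F_v^-|=O(HA).\tag{4}$$

*Step 2: the two paths are close on average.* Let $v$ range over the multiples of $\rho=1/(NM)$ in $[0,H)$. Let $\zeta_v(S)$ count the tuples of $S$ that fail in data set $v$ and succeed in data set $v+\rho$. By optimality,
$$(F_{v+\rho}^+-F_{v+\rho}^-)-(F_v^+-F_v^-)\ \ge\ \zeta_v(S_v^+)-\zeta_v(S_{v+\rho}^-).\tag{5}$$

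Put $\Delta=p_{v+\rho}-p_v\asymp\rho$, and let $\mu_v(S)$ be the sum of $\Delta$ over the tuples of $S$. Let $\chi_v\in\{0,1\}$ be the outcome of a tuple in data set $v$. Given data set $v$, the tuple is counted by $\zeta_v$ with probability $\Delta(1-\chi_v)/(1-p_v)$. Given data set $v+\rho$, it is counted with probability $\Delta\chi_{v+\rho}/p_{v+\rho}$.

In either case these conditional probabilities are independent across tuples, have mean $\Delta$, and are $O(\rho)$. Lemma 3.1 therefore gives
$$E\zeta_v(S)=E\mu_v(S)+O(\rho\Lambda\sqrt M)$$
for every random stack $S$ that is determined by one of the two data sets. For some positive constants $c$ and $C$, we also have
$$\mu_v(S_v^+)-\mu_v(S_{v+\rho}^-)\ge c\rho\,supp(S_v^+\setminus S_v^-)-C\rho\,supp(S_{v+\rho}^-\setminus S_v^-).$$
The sets in the last term are disjoint for different $v$, so these terms sum to $O(\rho M)=O(1)$.

Sum (5) over $v$, take expectations, and use (4). It follows that the average over $v$ of $E\,supp(S_v^+\setminus S_v^-)$ is $O(A)$.

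*Step 3: shifts by whole pixels.* Let $D_J(w)$ be the spread in data set $w$. Write $v=j/N+w$, where $j$ is an integer and $0\le w<1/N$. Data set $v$ has the law of data set $w$ moved up by $j$ pixels.

By Lemma 4.1, the extreme optimal paths in $\mathcal P(H+j/N)$ and $\mathcal P(-H+j/N)$ lie between $S_v^-$ and $S_v^+$. The number of tuples between them has the law of $D_J(w)$. So the average over $w$ of $ED_J(w)$ is $O(A)$.

Put $\eta=M^{-3/8-4\delta}\sigma^{-1/2}$. Then some $w\le\eta$ satisfies
$$ED_J(w)=O\big(A+A/(\eta N)\big)=O(M^{-4\delta}\lambda).$$
For this $w$, Markov's inequality gives $\Pr(D_J(w)\ge\lambda)=O(M^{-4\delta})$.

*Step 4: the remaining shift.* By Lemma 3.3, with overwhelming probability neither $D_J(0)$ nor $D_J(w)$ changes if all paths are confined to a fixed band of height $O(H)$ around $t^*$. The confined spread is a function of the $O(M\sigma H)$ outcomes in this band.

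The Kullback–Leibler divergence between the laws of these outcomes in data sets $0$ and $w$ is $O(M\sigma H\eta^2)=O(M^{-7\delta})$. By Pinsker's inequality, their total variation distance is $O(M^{-7\delta/2})$. Together with Step 3, this proves the lemma. ∎

### All Slopes at Once

The slopes of the gaps depend on the data, so we need a failure probability small enough for a union bound. Independence provides it.

**Lemma 4.3** *With overwhelming probability, at most $\lambda\log M$ tuples of the zone lie between the upper boundaries of any two relevant regions.*

**Proof:** Put $K=\lfloor M^\delta\rfloor$. Divide the zone recursively into at most $K$ nearly equal runs until single columns remain. This gives a tree of depth at most $1/\delta$.

Fix an integer $r$. Call a node *bad* if it contains $r$ disjoint runs, each a union of its children, whose spreads are all at least $\lambda$. By Lemma 4.2 and independence, a node is bad with probability at most $K^{2r}M^{-3\delta r}\le M^{-\delta r}$. There are $O(N)$ nodes.

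Suppose that no node is bad and that the bounds of Lemma 3.1 hold. For two relevant regions, let $d(J)$ be the number of tuples between their upper boundaries over $J$. The function $d$ is additive, and $d(J)\le D_J$.

Scan the children of a node from left to right, and close a run whenever its value of $d$ reaches $\lambda$. Fewer than $r$ runs are closed. Therefore
$$d(\text{node})\le r\big(\lambda+\max d(\text{child})\big).$$
A single column has $d=O(HM/N)\le\lambda$. The depth is bounded, so $d(\text{zone})\le C_r\lambda$ for a constant $C_r$. This is at most $\lambda\log M$ for large $M$, and $r$ was arbitrary. ∎

**Proof of Theorem 2.1:** Let $\tau$ range over $O(\sqrt M)$ points of $I$, including its ends, spaced at most $M^{-1/2}$ apart. Two regions as in the theorem are both relevant for one of these points.

The columns of $X$ at distance at least $3\sigma_0$ from $x^*$ are covered by $O(\log M)$ zones, and we apply Lemma 4.3 to all of them. In the remaining columns, Lemma 3.2(a) and (b) with $\sigma\asymp\sigma_0$ show that the upper boundaries differ in $O(M\sigma_0^3)=O(M^{4/7+3\delta})$ tuples.

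We treat the other three boundaries in the same way. The two regions then differ in at most
$$\ell:=M^{4/7+11\delta}$$
tuples. ∎

## 5 Approximation Algorithms

### Trimming

To *trim* a region is to delete the leftmost pixel of its top row, repeatedly.

**Lemma 5.1** *Assume the bounds of Lemma 3.1, and let $P$ be $\tau$-optimal with $\tau\in I$. Trimming at most $2\ell$ tuples from $P$ gives a region, and lowers the gain by at most $G:=M^{2/7+19\delta}$.*

**Proof:** Let $\sigma$ be a large constant times $(\ell/M)^{1/3}$. By Lemma 3.2(b), all deleted pixels belong to the stack above $y_\sigma$. So the result is a region, and $p-\tau\le O(\sigma^2)$ on the deleted pixels. They form a stack together with part of one row. Their gain is therefore at most $O(\ell\sigma^2+\Lambda\sqrt\ell)$, which is less than $G$. ∎

### Hand Probing with Trimming

**Proof of Theorem 2.2:** As the slope increases, the support of an optimal region does not increase and its confidence does not decrease. We count the empty region as confident.

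Bisection with $O(\log M)$ probes gives slopes $\tau<\tau'\le\tau+M^{-1/2}$ whose optimal regions $P$ and $P'$ lie on opposite sides of the threshold. Each probe takes $O(N^3)$ time (Yoda et al. 1997, Theorem 3.1).

By (2) and Lemma 3.1, the support and hit of a region that is optimal for a slope in $I$ are within $o(M)$ of their values for the ideal set. The threshold is admissible, so $\tau$ is within $o(1)$ of the level that defines it. In particular $\tau,\tau'\in I$, and $P$ and $P'$ differ in at most $\ell$ tuples.

Put $s=supp(P)$ and $g=gain(P)$, with gains taken at slope $\tau$. Both are $\asymp M$, and every region $Q$ satisfies
$$hit(Q)\le\tau\,supp(Q)+g.\tag{6}$$

*Optimized confidence.* Here $P$ is ample and $P'$ is not, and hand probing returns $P$. Let $s_0$ be the threshold rounded up to a multiple of $m$, so that $s-\ell\le s_0\le s$.

The optimum has confidence at least $\tau+g/s$. By (6), its support lies in $[s_0,s]$, and its confidence is at most $\tau+g/s_0$. Its stamp point is thus within $O(\ell)$ of that of $P$.

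Trimming $P$ to support $s_0$ gives confidence at least $\tau+(g-G)/s_0$. This is within $O(G/M)$ of the optimum.

*Optimized support.* Let $\gamma$ be the confidence threshold, so that $\gamma-\tau\asymp1$. Here $P'$ is confident and $P$ is not, and hand probing returns $P'$. By (6), the optimal support $s^*$ satisfies
$$s-\ell\le supp(P')\le s^*\le g/(\gamma-\tau)<s.$$
The hit of the optimum lies between $\gamma s^*$ and $\tau s^*+g$. So its stamp point is within $O(\ell)$ of that of $P$, and hence of that of $P'$.

Now trim $P$ until it is confident. By Lemma 5.1 and $G=o(\ell)$, this happens at the latest when its support falls to $s^*-G/(\gamma-\tau)$ or below. The result has support at least $s^*-O(G)-m$. ∎

## 6 A Matching Lower Bound

We now assume $m\ge M^{2\kappa}$, and take $\delta$ small compared with $\kappa$. Put
$$q=M^{4/7-\delta},\qquad k=\lceil(\ell/q)^2\rceil.$$
Then $k\log M=o(\sqrt m)$ and $k/\ell\le M^{-1/2}$.

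We show that many pixels leave the cap as the slope increases, and that only a few of them can leave across a gap shorter than $q$.

### Pixels That Leave the Cap

Fix $\tau_0$ in the interior of $I'$. Let $Z$ be the set of pixels above the line $y_{\sigma_0}$ defined for $\tau_0$. Let $I_0=[\tau_0,\tau_1]$ with $\tau_1=\tau_0+C\sigma_0^2$, where the constant $C$ is so large that $p\le\tau_1-\sigma_0^2$ on $Z$.

The line $y_{\sigma_0}$ moves down as the slope increases. So Lemma 3.2(b) gives the following facts about a $\tau$-optimal region $P$, with overwhelming probability.

- For every $\tau\in I_0$, the set $P\cap Z$ is a stack of area $O(\sigma_0^3)$.
- Its area is $\Omega(\sigma_0^3)$ when $\tau=\tau_0$, and $o(\sigma_0^3)$ when $\tau=\tau_1$.

By the first fact and Lemma 3.1, for each $\tau\in I_0$,
$$E\,noise(P\cap Z)=O\big(\Lambda\sqrt{M\sigma_0^3}\big).\tag{7}$$

Divide $I_0$ into $O(\sigma_0^2\ell/k)$ closed intervals $V$, each of length at most $k/(4\ell)$.

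**Definition 6.1** A pixel $u$ is *light* in $V$ if, for some $\tau\in V$, there are two $\tau$-optimal regions whose supports differ by less than $q$, and exactly one of them contains $u$. ∎

### Counting Light Pixels

Fix a slope in $V$. Let $P_V$ be the optimal region for that slope, with ties broken by a fixed ordering of the regions.

**Lemma 6.1** *There is an event $\mathcal E$ of overwhelming probability such that, for every pixel $u$ and every $V$,*
$$\Pr(\mathcal E\text{ holds and }u\text{ is light in }V)\le O\!\left(\frac{\ell}{qm}\right)E\big[noise(\{u\})\,\mathbf 1(u\in P_V)\big].$$

**Proof:** Let $b(j)$ be the binomial probability that $u$ has hit $j$. Call $j$ *typical* if $|j-mp(u)|\le\sqrt m\log M$. Near typical values, $b(j+1)/b(j)=1+O(m^{-1/2}\log M)$. Hence
$$b(j')\asymp b(j)\quad\text{if $j$ is typical and }|j'-j|\le k+1.\tag{8}$$

Let $\mathcal E$ be the event that all pixels have typical hits, and that Theorem 2.1 holds with the bound $\ell$ after the hit of any one pixel is changed by $\pm k$. By (8), such a change alters the probability of a table of hits by a bounded factor. So $\mathcal E$ has overwhelming probability.

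Condition on the hits of all pixels other than $u$. Let $f_1(\tau)$ be the maximum gain of a region containing $u$, with the hit of $u$ counted as zero. Let $f_0(\tau)$ be the maximum gain of a region omitting $u$. Each function is convex and piecewise linear, and its derivative is minus the support of a maximizer. When $u$ has hit $j$, the maximum gain is $F_j=\max(f_1+j,f_0)$.

*A light pixel forces both functions to be nearly linear.* Suppose that $\mathcal E$ holds, that $u$ has hit $j$, and that $u$ is light at the slope $\tau\in V$. Then $f_1(\tau)+j=f_0(\tau)$.

Of the two regions in Definition 6.1, the one containing $u$ remains $\tau$-optimal for the hit $j+k$. The other remains $\tau$-optimal for the hit $j-k$. By the definition of $\mathcal E$, the derivative of $F_{j+k}-F_{j-k}$ on $V$ therefore has absolute value at most $2\ell+q\le3\ell$.

This difference equals $k$ at $\tau$, so it stays strictly between $0$ and $2k$ on $V$. It is also equal to $f_1+j+k-f_0$, truncated to $[0,2k]$. Hence $F_{j+k}=f_1+j+k$ and $F_{j-k}=f_0$ throughout $V$. We conclude that:

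1. $j$ is typical, and $|f_1+j-f_0|<k$ on $V$.
2. The supports of the maximizers of $f_1$ vary by at most $\ell$ over $V$, and so do those of $f_0$.
3. At some slope in $V$, we have $f_0-f_1=j$, and the two functions have maximizers whose supports differ by less than $q$.

*Few hits satisfy these conditions.* Let $L$ be the set of integers $j$ that satisfy conditions 1–3. It depends only on the other pixels. For each $j\in L$, choose a slope and two maximizers as in condition 3. The slopes are distinct, and we list them in increasing order.

For the $i$-th pair of consecutive slopes, let $d_i\ge0$ be the sum of the decreases in the two chosen supports. Then $\sum d_i\le2\ell$. Between these slopes, $f_0-f_1$ changes by at least one, and its derivative has absolute value at most $q+d_i$.

At most $2\ell/q$ pairs have $d_i>q$. In every other pair, the slopes are at least $1/(2q)$ apart. Therefore
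$$|L|\le1+\frac{2\ell}q+2q\cdot\frac{k}{4\ell}=O(\ell/q).$$

*Each of these hits is unlikely.* As the hit of $u$ increases, $u$ enters $P_V$ at most once and never leaves. So the conditional expectation of $noise(\{u\})\mathbf 1(u\in P_V)$ is nonnegative. This suffices when $L$ is empty.

Otherwise, let $j_0$ be the least hit for which $u\in P_V$. By condition 1, $j_0$ is within $k+1$ of every element of $L$. The conditional expectation is
$$\sum_{j\ge j_0}(j-mp(u))\,b(j)=(1-p(u))\,j_0\,b(j_0)\asymp m\,b(j_0).$$
By (8), the hit of $u$ lies in $L$ with conditional probability $O(\ell/q)\,b(j_0)$. Averaging over the other pixels proves the lemma. ∎

**Proof of Theorem 2.3:** Sum Lemma 6.1 over $u\in Z$ and over all intervals $V$, and apply (7). The expected number of light pixels of $Z$ on the event $\mathcal E$ is
$$O\!\left(\frac{\sigma_0^2\ell}{k}\cdot\frac{\ell}{qm}\cdot\Lambda\sqrt{M\sigma_0^3}\right)=O\!\left(\frac{\Lambda M^{4/7+5\delta/2}}m\right)=o\!\left(\frac{M\sigma_0^3}m\right).$$
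By Markov's inequality, with probability tending to one only $o(M\sigma_0^3/m)$ pixels of $Z$ are light.

Choose one region for each stamp point on the hull. List them in order of decreasing support, from one that is $\tau_0$-optimal to one that is $\tau_1$-optimal. Consecutive regions in the list are the ends of a gap, and both are optimal for its slope, which lies in $I_0$.

The first region has $\Omega(M\sigma_0^3/m)$ pixels of $Z$ that the last does not have. Each of these pixels is dropped across some gap. If all these gaps were shorter than $q$, all of these pixels would be light. Hence some gap has length at least $q$, which proves (a).

For (b), let this gap have slope $\tau$ and length $q'$, so that $q\le q'\le\ell$. Let $P$ be the region at its right end, with support $s$ and gain $g$. Take the support threshold $s-q'/2$. It is admissible, because $\tau=\tau_0+o(1)$.

Every ample region on the hull has support at least $s$. By (6), its confidence is at most $\tau+g/s$. On the other hand, Lemma 5.1 gives an ample region with confidence at least
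$$\tau+\frac{g-G}{s-q'/2+m}.$$
Since $g\asymp s\asymp M$ and $G+m=o(q)$, the difference is $\Omega(q/M)=\Omega(M^{-3/7-\delta})$. ∎

The lower bound needs many possible values for the hit of a pixel. It is not proved here for $N=M^{1/2-o(1)}$, although the upper bounds hold there.
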